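# Strong Continuity of Belief Space Markov Decision Processes with Finite-Dimensional Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the belief space reduction of a partially observed Markov decision process (POMDP) has a setwise continuous transition probability. The observations are $k$-dimensional, with a positive and mildly regular likelihood. We show that the law of the posterior depends setwise continuously on a parameter if and only if the predicted laws move within an exponential family of dimension at most $k$, whose sufficient statistics are determined by the channel. This yields necessary and sufficient conditions for strong continuity in the action and for the strong Feller property. The latter forces the POMDP to be a model with at most $k+1$ states in disguise. Among scalar additive models, only Gaussian and log-gamma ones are strongly continuous. Over $n$ steps, the strong Feller property bounds the rank of the unnormalized filter by $nk+1$, and this bound is sharp. Infinite rank excludes irreducibility and minorization. An example shows that an infinite-dimensional sensor can restore all of these properties.

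## I. Introduction

The theory of Markov decision processes (MDPs) is usually developed under one of two hypotheses on the transition probability: weak continuity in the state and action, or setwise ("strong") continuity in the action [2]. Average cost results often require a minorization condition as well [3]. A POMDP is equivalent to an MDP whose state is the belief. Which parts of the theory apply to it therefore depends on which hypotheses the belief kernel $\eta$ satisfies.

Saldi, Yüksel, and Linder [1] base their finite model approximations on weak continuity. They justify this with an example, $x_{t+1}=x_t+a_t$ and $y_t=x_t+w_t$, in which $\eta$ is not strongly continuous. They leave out the average cost because minorization is not generally available. In their example, however, the hidden dynamics are deterministic, so the hidden kernel itself is not strongly continuous. In a fully observed model, smooth process noise removes this defect. We ask whether it does so here and, more generally, *which POMDPs have a strongly continuous belief-MDP*.

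The closest earlier results are of four kinds. (i) Weak continuity of $\eta$ is established in [4], [5], and Wasserstein continuity in [6], [7]. It is noted in [7] that continuity in total variation fails in general. We know of no earlier characterization of setwise or total variation continuity. (ii) For finite state spaces, unique ergodicity of the filter is equivalent to the presence of a rank one matrix in the closed cone generated by the filter's matrix products [8], [9]. This concerns weak convergence, whereas our rank conditions concern the products themselves. (iii) Exponential families appear, in the manner of the Pitman–Koopman–Darmois theorem, in necessary conditions for finite-dimensional filters [10], [11]. There a finite-dimensional sufficient statistic is assumed. We assume only continuity of a kernel. (iv) Our proofs draw on the theory of admissible shifts of measures [12] and on the passage from accessibility to densities in [13, Ch. 7]. The functional equation in Corollary 1 is the one by which Dynkin and Ferguson identified the normal and log-gamma location families [14].

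**Contributions of the paper.** (i) We attach to the channel a function space of dimension at most $k+1$, and characterize setwise continuity of the posterior law in terms of it (Theorem 1). Setwise and total variation continuity turn out to be equivalent. (ii) We find all strongly continuous belief-MDPs with connected support (Theorem 2) and all strong Feller ones (Theorem 3). With additive control, no choice of process noise helps unless the dynamics forget the state (Corollary 1). (iii) We prove the rank bound $nk+1$ for $n$ steps and show that infinite rank excludes minorization (Theorem 4). The bound gives the exact threshold for almost every finite model with Gaussian noise (Theorem 5).

Section II introduces the model. Section III treats a single Bayes update, and Section IV applies the result to the belief-MDP. Section V considers several steps. Section VI gives examples showing sharpness, and Section VII concludes.

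## II. The Partially Observed Model

The state space $\mathsf X$ and the action space $\mathsf A$ are Borel spaces, and $p(\cdot|x,a)$ is the transition probability. The observation space $\mathsf Y$ is either $\mathbb R^k$ with Lebesgue measure $m$, or a countable set with counting measure $m$, in which case we put $k=0$. The channel is $g(y|x)\,m(dy)$ with $g$ Borel. The belief space $\mathsf Z=\mathcal P(\mathsf X)$ carries the weak topology. We write $\|\cdot\|$ for the total variation norm.

**Assumption 1.**

- (a) $p(\cdot|x,a)$ is weakly continuous in $(x,a)$.
- (b) $g(y|x)$ is continuous in $x$ for every $y$.
- (c) If $k\ge1$, then on each ball the supremum and the bounded variation (BV) norm of $g(\cdot|x)$ are bounded uniformly in $x$.
- (d) $g>0$.

For example, (b)–(d) hold for $y_t=H(x_t)+w_t$ with $H$ continuous and $w_t$ Gaussian, Laplace, or Cauchy. Assumption 1 is in force throughout, except where stated otherwise.

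For $\lambda\in\mathsf Z$, put
$$g_\lambda(y)=\int g(y|x)\,\lambda(dx),\qquad F(\lambda,y)=\frac{g(y|\cdot)\,\lambda}{g_\lambda(y)} .$$
Let $\Theta(\lambda)$ be the law of the posterior $F(\lambda,y)$ when $y\sim g_\lambda m$. With $zP_a=\int p(\cdot|x,a)\,z(dx)$, the belief kernel is
$$\eta(\cdot|z,a)=\Theta(zP_a).$$
As in [1], $\eta$ is *strongly continuous* if $a\mapsto\eta(\cdot|z,a)$ is setwise continuous for every $z$. It is *strong Feller at $a$* if $z\mapsto\eta(\cdot|z,a)$ is setwise continuous.

We use three standard facts.

**(F1)** If $\lambda_n\to\lambda$ weakly, then $g_{\lambda_n}\to g_\lambda$ pointwise, and hence in $L^1(m)$ by Scheffé's theorem.

**(F2)** Let $\phi,\psi$ be Borel maps from $\mathsf Y$ to a Borel space, and let $Q,Q'\in\mathcal P(\mathsf Y)$. Then $\|\phi_*Q-\psi_*Q'\|=2\min\Pr\{\phi(y)\ne\psi(y')\}$, where the minimum is over couplings $(y,y')$ of $Q$ and $Q'$. To see this, lift a maximal coupling of the images by disintegration.

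**(F3)** Call a map on $\mathbb R^j$ *countably Lipschitz* if $\mathbb R^j$ is covered, up to a null set, by countably many Borel sets on each of which the map is Lipschitz. Locally BV functions have this property [15, Sec. 6.6.2]. It is preserved by forming vectors and by composing with locally Lipschitz maps. A countably Lipschitz map $\mathbb R^j\to\mathbb R^{j+1}$ takes almost all of its values in a Lebesgue null set. When $j=0$ the domain is countable, and the last statement is trivial.

## III. Setwise Continuity of the Posterior Law

### A. The Tilts Absorbed by a Channel

Let $K\subset\mathsf X$ be closed and nonempty, and let $\xi_0,\xi_1,\dots$ be a dense sequence in $K$. For $u\in C(K)$ define
$$[u]=\big(u(\xi_i)-u(\xi_0)\big)_{i\ge1}\in\mathbb R^{\mathbb N},$$
so that $[u]=0$ exactly when $u$ is constant. Put $\ell(y)=[\log g(y|\cdot)]$ and $\Lambda=\ell_*\bar m$, where $\bar m$ is a fixed probability measure equivalent to $m$. Writing $T_v$ for translation of a measure by $v$, define
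$$E(K)=\big\{f\in C(K):\ \|T_{t[f]}\Lambda-\Lambda\|\to0\ \text{ as }t\to0\big\}.$$

By (F2), $f\in E(K)$ if and only if there are couplings $(y,y_t)$ of $\bar m$ with itself such that
$$\Pr\big\{g(y_t|\cdot)\propto e^{tf}g(y|\cdot)\text{ on }K\big\}\to1\quad\text{as }t\to0. \tag{1}$$
In words, a small tilt by $f$ can be absorbed by changing the observation. It follows that $E(K)$ does not depend on $(\xi_i)$, and that restriction maps $E(K)$ into $E(K')$ for closed $K'\subset K$. By Lemma 1(i) below, $E(K)$ does not depend on $\bar m$ either.

The function $v\mapsto\|T_v\Lambda-\Lambda\|$ is subadditive, so $E(K)$ is a vector space containing the constants.

**Example 1.** Let $y_t=H(x_t)+w_t$ with $w_t$ standard Gaussian in $\mathbb R^k$. Then $g(y'|\cdot)\propto e^{(y'-y)\cdot H}g(y|\cdot)$, and (1) gives $E(K)=\operatorname{span}\{1,H_1,\dots,H_k\}$.

### B. Translates of Measures

In the rest of this section, $\mathsf S$ is a path-connected separable metric space and $s_0\in\mathsf S$.

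**Lemma 1.** Let $G=\mathbb R^j$ or $G=\mathbb R^{\mathbb N}$. All measures below are probability measures on $G$.

(i) If $\nu'\ll\nu$, $v_n\to0$, and $\|T_{v_n}\nu-\nu\|\to0$, then $\|T_{v_n}\nu'-\nu'\|\to0$.

(ii) Let $\nu_s$, $s\in\mathsf S$, be equivalent to $\nu=\nu_{s_0}$, and let $v_s\in G$ with $v_{s_0}=0$. Suppose that $s\mapsto\nu_s$ and $s\mapsto T_{v_s}\nu_s$ are setwise continuous, and that $V=\operatorname{span}\{v_s\}$ is finite-dimensional. Then $s\mapsto v_s$ is continuous, and $\|T_v\nu-\nu\|\to0$ as $v\to0$ in $V$. If $V=G=\mathbb R^j$, then $\nu$ is absolutely continuous with respect to Lebesgue measure.

*Proof.* (i) For bounded continuous $\phi$,
$$\|T_v(\phi\nu)-\phi\nu\|\le\|\phi\|_\infty\|T_v\nu-\nu\|+\int|\phi(\cdot-v)-\phi|\,d\nu ,$$
which tends to zero along $v_n$. Now approximate $d\nu'/d\nu$ in $L^1(\nu)$ by such functions.

(ii) Let $s_n\to s$ and consider one coordinate. The corresponding marginals of $\nu_{s_n}$ and $T_{v_{s_n}}\nu_{s_n}$ converge weakly. By tightness, this coordinate of $v_{s_n}$ is bounded. Each of its limit points shifts the marginal of $\nu_s$ to that of $T_{v_s}\nu_s$, and there is only one such shift. Hence $s\mapsto v_s$ is continuous.

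Let $\mathsf S_0\subset\mathsf S$ be countable and dense, and let $\Gamma_0$ be the group generated by $\{v_s:s\in\mathsf S_0\}$. Choose positive weights $c_\gamma$ with sum one and put $\bar\nu=\sum_{\gamma\in\Gamma_0}c_\gamma T_\gamma\nu$. For a Borel set $D$, write $D^*=D+\Gamma_0$. Then $\bar\nu(D)=0$ if and only if $\nu(D^*)=0$. The identity
$$(T_{v_s}\nu_s)(D^*)=\nu_s(D^*)$$
holds for $s\in\mathsf S_0$ because $D^*$ is invariant under $\Gamma_0$. By setwise continuity it holds for every $s$. Since $\nu_s$ is equivalent to $\nu$, we obtain $\bar\nu(D-v_s)=0$ if and only if $\bar\nu(D)=0$.

The null sets of $\bar\nu$ are therefore invariant under the group $\Gamma$ generated by all the $v_s$. This group is path-connected. By Yamabe's theorem [16], a path-connected subgroup of a finite-dimensional real vector space is a linear subspace. Thus $\Gamma=V$.

Let $\varphi$ be a Gaussian density on $V$ and put $\tilde\nu=\int_VT_v\bar\nu\,\varphi(v)\,dv$. Then $\tilde\nu$ is equivalent to $\bar\nu$, so $\nu\ll\tilde\nu$. Also $\|T_v\tilde\nu-\tilde\nu\|\le\|\varphi(\cdot-v)-\varphi\|_{L^1}\to0$ as $v\to0$ in $V$, and (i) applies. If $V=\mathbb R^j$, then $\tilde\nu$ has a density. ∎

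**Lemma 2.** Let $s\mapsto m_s$ be a setwise continuous family of probability measures equivalent to $m$, and put $\Lambda_s=\ell_*m_s$. Let $u_s\in C(K)$ with $[u_{s_0}]=0$, and suppose that $s\mapsto T_{[u_s]}\Lambda_s$ is setwise continuous. Then the vectors $[u_s]$ span a space of dimension at most $k$, they depend continuously on $s$, and every $u_s$ belongs to $E(K)$. Moreover,
$$\dim E(K)\le k+1 .$$

*Proof.* Suppose the span has dimension greater than $k$. Then the projection onto some $k+1$ coordinates maps it onto $\mathbb R^{k+1}$. Lemma 1(ii), applied to the projected measures, shows that the projection of $\Lambda_{s_0}$ is absolutely continuous. But the projection of $\ell$ is a countably Lipschitz map from $\mathsf Y$ to $\mathbb R^{k+1}$, which contradicts (F3).

The span is thus finite-dimensional, and Lemma 1(ii) applies in $\mathbb R^{\mathbb N}$. It gives the continuity and, since $\Lambda$ is equivalent to $\Lambda_{s_0}$, the membership $u_s\in E(K)$.

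For the last claim, let $f_1,\dots,f_{k+1}\in E(K)$. Take $\mathsf S=\mathbb R^{k+1}$, $u_s=\sum_is_if_i$, and $m_s=\bar m$. By subadditivity, $s\mapsto T_{[u_s]}\Lambda$ is continuous in total variation. Hence $[f_1],\dots,[f_{k+1}]$ are linearly dependent. ∎

### C. The Characterization

**Theorem 1.** Let $s\mapsto\lambda_s\in\mathsf Z$ be weakly continuous on $\mathsf S$, and let $K$ be the support of $\lambda_{s_0}$. The following are equivalent.

(i) $s\mapsto\Theta(\lambda_s)$ is setwise continuous.

(ii) $s\mapsto\Theta(\lambda_s)$ is continuous in total variation.

(iii) There is a continuous map $s\mapsto u_s\in E(K)$ such that $\lambda_s\propto e^{u_s}\lambda_{s_0}$ for all $s$.

*Proof.* Clearly (ii) implies (i). Assume (i). By Lusin's theorem, $\Theta(\lambda_s)$ is carried by a $\sigma$-compact set of posteriors $F(\lambda_s,y)$. For $s'$ near $s$, the measure $\Theta(\lambda_{s'})$ charges this set. Hence $F(\lambda_{s'},y')=F(\lambda_s,y)$ for some $y,y'$, and so $\lambda_{s'}=e^u\lambda_s$ with $u$ continuous.

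This relation between $s$ and $s'$ is an equivalence relation with open classes. Since $\mathsf S$ is connected, $\lambda_s\propto e^{u_s}\lambda_{s_0}$ for all $s$, where $u_s\in C(K)$ and $u_s(\xi_0)=0$.

Let $B_{i,n}$ be the ball of radius $1/n$ about $\xi_i$. Define a Borel map $\iota:\mathsf Z\to\mathbb R^{\mathbb N}$ by
$$\iota(z)_i=\lim_{n\to\infty}\log\frac{z(B_{i,n})\,\lambda_{s_0}(B_{0,n})}{\lambda_{s_0}(B_{i,n})\,z(B_{0,n})},$$
with value $0$ when no finite limit exists. If $z\propto e^u\lambda_{s_0}$ with $u\in C(K)$, then $\iota(z)=[u]$. Therefore $\iota(F(\lambda_s,y))=[u_s]+\ell(y)$, and
$$\iota_*\Theta(\lambda_s)=T_{[u_s]}\Lambda_s,\qquad\text{where }\Lambda_s=\ell_*(g_{\lambda_s}m).$$
Now (F1) and Lemma 2 give (iii).

Assume (iii). We have $F(\lambda_s,y)=F(\lambda_{s'},y')$ if and only if $[u_s]+\ell(y)=[u_{s'}]+\ell(y')$. By (F2),
$$\begin{aligned}\|\Theta(\lambda_s)-\Theta(\lambda_{s'})\|&=\|T_{[u_s]}\Lambda_s-T_{[u_{s'}]}\Lambda_{s'}\|\\&\le\|g_{\lambda_s}-g_{\lambda_{s'}}\|_{L^1}+\|T_{[u_s-u_{s'}]}\Lambda_{s'}-\Lambda_{s'}\| .\end{aligned}$$
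Let $s\to s'$. The first term vanishes by (F1). The second vanishes by subadditivity over a basis of $E(K)$ and Lemma 1(i). ∎

## IV. Strong Continuity Properties of Belief-MDPs

Theorem 1 confines predicted laws to an exponential family. These laws are also linear in the belief, and so can be mixed. The two structures are nearly incompatible, as the next lemma shows.

**Lemma 3.** Let $\sigma$ be a finite measure with support $K$, and let $\mathcal E$ be the space of functions equal $\sigma$-a.e. to an element of $E(K)$. Let $\omega,\omega':K\to[0,1]$ be Borel, and suppose that
$$\log(1+t\omega')-\log(1+t\omega)\in\mathcal E\qquad\text{for all }|t|<1 .$$
Then $1_B(\omega')-1_B(\omega)\in\mathcal E$ for every Borel set $B\subset[0,1]$.

*Proof.* Modulo null functions, $\mathcal E$ is finite-dimensional, so it is closed under pointwise limits. Extracting the coefficients of the power series in $t$ one at a time gives $(\omega')^j-\omega^j\in\mathcal E$ for all $j$. The bounded Borel functions $\phi$ with $\phi(\omega')-\phi(\omega)\in\mathcal E$ thus form a vector space that contains the polynomials and is closed under bounded pointwise limits. It therefore contains every bounded Borel function. ∎

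Fix a belief $z^*$ with full support, and let $K_a$ be the support of $z^*P_a$. By Assumption 1(a), $K_a$ is the closure of the union over $x$ of the supports of $p(\cdot|x,a)$.

### A. Continuity in the Action

**Theorem 2.** Let $\mathsf A$ be path-connected, let $a_0\in\mathsf A$, and suppose that $K=K_{a_0}$ is connected. Then $\eta$ is strongly continuous if and only if there are a continuous map $a\mapsto u_a\in E(K)$ and constants $C(a)>0$ such that
$$p(dx'|x,a)=C(a)\,e^{u_a(x')}\,p(dx'|x,a_0)\qquad\text{for all }x,a. \tag{2}$$
In that case $a\mapsto\eta(\cdot|z,a)$ is continuous in total variation for every $z$.

*Proof.* If (2) holds, then $zP_a\propto e^{u_a}zP_{a_0}$. Restrict $u_a$ to the support of $zP_{a_0}$ and apply Theorem 1.

Conversely, let $\eta$ be strongly continuous, and fix $x$ and $a$. Put
$$\sigma=z^*P_{a_0}+p(\cdot|x,a_0),\qquad \sigma'=z^*P_a+p(\cdot|x,a),$$
and write $p(\cdot|x,a_0)=\omega\sigma$ and $p(\cdot|x,a)=\omega'\sigma'$. For $|t|<1$, let $z^t$ be the belief proportional to $z^*+(1+t)\delta_x$. Then
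$$z^tP_{a_0}\propto(1+t\omega)\sigma,\qquad z^tP_a\propto(1+t\omega')\sigma',$$
and the first of these measures has support $K$.

By Theorem 1 with $\mathsf S=\mathsf A$, the two measures are equivalent, and the logarithm of their density ratio lies in $\mathcal E$. For $t=0$ this gives $\sigma'=e^f\sigma$ with $f\in E(K)$. Subtracting $f$, we obtain the hypothesis of Lemma 3.

Consequently, for each $c$, the function $1_{\{\omega'\le c\}}-1_{\{\omega\le c\}}$ agrees a.e. with a continuous function on $K$. That function takes its values in $\{-1,0,1\}$, so it is constant because $K$ is connected. Suppose the constant is $1$. Then $\omega'\le c<\omega$ a.e. This is impossible, because $\omega$ has mean $1/2$ under $\sigma/2$ and $\omega'$ has mean $1/2$ under $\sigma'/2$. The constant $-1$ is excluded in the same way. Letting $c$ range over the rationals gives $\omega=\omega'$ a.e.

It follows that
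$$p(\cdot|x,a)=e^fp(\cdot|x,a_0),\qquad z^*P_a=e^fz^*P_{a_0}.$$
The second identity determines $f$ on $K$, so $f$ does not depend on $x$. Theorem 1 for the belief $z^*$ gives $e^f=C(a)e^{u_a}$ with $a\mapsto u_a$ continuous. ∎

The restrictive feature of (2) is that neither the tilt nor its normalizing constant may depend on $x$. If $K$ is disconnected, Theorem 1 applied to each $z$ still gives a necessary and sufficient condition.

**Remark 1.** Consider Theorem 2 for the channel of Example 1 with $k=1$. Then $u_a=\theta(a)H$ up to a constant. If $p$ depends on $a$ at all, $\theta(\mathsf A)$ contains an interval. On this interval, $\int e^{\theta H}\,dp(\cdot|x,a_0)$ does not depend on $x$, and hence neither does the law of $H(x_{t+1})$. So strong continuity requires that either the control has no effect, or the next observation carries no information about the present state.

### B. Continuity in the Belief

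**Theorem 3.** Fix $a\in\mathsf A$. Then $\eta$ is strong Feller at $a$ if and only if $K_a$ has a finite partition into sets $K^1,\dots,K^J$ with $1_{K^j}\in E(K_a)$ such that
$$p(\cdot|x,a)=\sum_{j=1}^Jq_j(x)\,\nu_j\qquad\text{for all }x. \tag{3}$$
Here $\nu_j$ is a probability measure on $K^j$, and $q_j$ is positive and continuous. Necessarily $J\le k+1$. In particular, if $K_a$ is connected, then $\eta$ is strong Feller at $a$ if and only if $p(\cdot|x,a)$ does not depend on $x$.

*Proof.* If (3) holds, then
$$zP_a=\exp\Big(\sum_j1_{K^j}\log\int q_j\,dz\Big)\sum_j\nu_j ,$$
and Theorem 1 applies with $\mathsf S=\mathsf Z$.

Conversely, let $\eta$ be strong Feller at $a$ and put $\lambda=z^*P_a$. By Theorem 1, $zP_a=\rho_z\lambda$ with $\log\rho_z\in E(K_a)$ for every $z$. Applying this to mixtures of $z^*$ and $z$ gives $\log(1+(1+t)\rho_z)\in E(K_a)$ for $|t|<1$. Thus Lemma 3 applies with $\omega'=\rho_z/(1+\rho_z)$ and $\omega=0$. It shows that $1_B(\rho_z)\in\mathcal E$ for every Borel set $B$.

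Indicators of disjoint sets of positive measure are linearly independent. Since $\dim E(K_a)\le k+1$, the continuous function $\rho_z$ takes at most $k+1$ values on $K_a$. The indicators of its level sets are then continuous and belong to $E(K_a)$.

Choose $z$ for which the number $J$ of values is largest, and let $K^1,\dots,K^J$ be the level sets of $\rho_z$. Every $\rho_{\delta_x}$ is constant on each $K^j$, since otherwise $(1-\varepsilon)\rho_z+\varepsilon\rho_{\delta_x}$ would take more than $J$ values for small $\varepsilon$. This gives (3) with $\nu_j=\lambda(\cdot|K^j)$ and $q_j(x)=p(K^j|x,a)>0$. Each $K^j$ is open and closed in $K_a$, so $q_j$ is continuous, and $J=1$ if $K_a$ is connected. ∎

Under (3), the index $j$ is a Markov chain on at most $k+1$ states, and $x_t$ is drawn afresh from $\nu_j$ at every step. State-independent transitions are treated in [1, Sec. V-D] as a convenient special case. On a connected support they are the only strong Feller models.

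### C. Additive Control

We can now answer the question about process noise.

**Corollary 1.** Let $\mathsf X=\mathbb R^d$, $\mathsf A=[-1,1]^d$, and $x_{t+1}=\Phi(x_t,v_t)+a_t$ with $v_t$ i.i.d.

(i) If $\eta$ is strongly continuous, then the law of $\Phi(x,v_t)$ does not depend on $x$.

(ii) Let $d=k=1$ and $y_t=x_t+w_t$. Fix a belief $z$, and let $X\sim zP_0$. Then $a\mapsto\eta(\cdot|z,a)$ is setwise continuous if and only if either $X$ and $w_t$ are both nondegenerate Gaussian, or $e^{cX}$ and $e^{-cw_t}$ both have gamma laws for some $c\neq0$.

*Proof.* Suppose $a\mapsto\eta(\cdot|z,a)$ is setwise continuous. By Theorem 1, $zP_0$ is equivalent to its translates $zP_a$, and hence to all of its translates. It is therefore equivalent to Lebesgue measure.

(i) We have $K_0=\mathbb R^d$, so (2) holds. The density $\rho=dp(\cdot|x,0)/d(z^*P_0)$ then satisfies $\rho(\cdot-a)=\rho$ a.e. for all $a\in\mathsf A$. Hence $\rho=1$.

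(ii) Assume setwise continuity. Write $E=E(\mathbb R)$ and $\Delta_a\phi=\phi(\cdot-a)-\phi$, and let $\phi$ be the log-density of $X$. By Theorem 1, $\Delta_a\phi\in E$ for $|a|\le1$, up to null sets.

The function $f=\Delta_{1/2}\phi$ is not constant, because no probability measure is invariant under a nonzero translation. Since $\dim E\le2$, we get $E=\operatorname{span}\{1,f\}$. For $|a|\le1/2$ we have $f(\cdot-a)=\Delta_{a+1/2}\phi-\Delta_a\phi\in E$, so $E$ is translation invariant. Convolving with a mollifier shows that $E$ consists of smooth functions and is closed under differentiation. Hence $E=\operatorname{span}\{1,x\}$ or $E=\operatorname{span}\{1,e^{cx}\}$ with $c\ne0$. Put $\tilde E=\operatorname{span}\{1,x,x^2\}$ or $\tilde E=\operatorname{span}\{1,x,e^{cx}\}$, respectively.

We claim that every measurable $\chi$ with $\Delta_a\chi\in E$ for all real $a$ belongs to $\tilde E$. Since $\Delta_1$ maps $\tilde E$ onto $E$, we may subtract an element of $\tilde E$ and assume that $\chi$ has period one. Then $\Delta_a\chi$ is a periodic element of $E$, hence a constant. This constant is zero, because $\chi$ and $\chi(\cdot-a)$ have the same distribution on $\mathbb R/\mathbb Z$. So $\chi$ is constant, proving the claim. By telescoping, the claim applies to $\phi$.

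Next write $\log g(y|x)=\psi(x-y)$, so that $\psi$ is the log-density of $-w_t$. The set $D=\{\delta:\Delta_\delta\psi\in E\}$ is a closed subgroup of $\mathbb R$. By (1), for every small $t$ there is a set of $y$ of positive measure for which some $y'$ makes $\psi(\cdot-y')-\psi(\cdot-y)-tf$ constant. Any such $y'$ lies in $y+D$, and $(y,y')$ determines $t$. If $D$ were countable, each $y$ would occur for only countably many $t$, contradicting Fubini's theorem. So $D=\mathbb R$, and $\psi\in\tilde E$ by the claim.

The integrable exponentials of elements of $\tilde E$ are exactly the densities in the statement.

For the converse, the Gaussian case follows from Example 1 and Theorem 1. In the gamma case, $g(y|x)\propto\exp(\alpha cx-be^{-cy}e^{cx})$ with $\alpha,b>0$. The coefficient $be^{-cy}$ has a density under $\bar m$, so $e^{cx}\in E$. Translating the law of $X$ tilts it by a multiple of $e^{cx}$, and Theorem 1 applies. ∎

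For instance, the linear Gaussian model $x_{t+1}=\theta x_t+a_t+v_t$, $y_t=x_t+w_t$ with $\theta\ne0$ does not have a strongly continuous belief-MDP. Continuity holds at a belief $z$ exactly when $zP_0$ is Gaussian.

## V. Several Steps and Minorization

One might hope that regularity appears after several steps. In this section we use only Assumption 1(a)–(c), so the likelihood may vanish.

For $\mathbf a=(a_0,\dots,a_{n-1})$ and $\mathbf y=(y_1,\dots,y_n)$, define the unnormalized filter by
$$U_{\mathbf a,\mathbf y}(x_0,B)=\int1_B(x_n)\prod_{t=1}^ng(y_t|x_t)\,p(dx_t|x_{t-1},a_{t-1}).$$
Under the actions $\mathbf a$ and the initial belief $z$, the observations have density $zU_{\mathbf a,\mathbf y}(\mathsf X)$. The belief $z_n$ is the normalization of $zU_{\mathbf a,\mathbf y}$, and we denote its law by $\eta^{\mathbf a}(\cdot|z)$.

The *rank* of $U_{\mathbf a,\mathbf y}$ is the dimension of the span of the measures $U_{\mathbf a,\mathbf y}(x,\cdot)$. These measures are weakly continuous in $x$. The rank can therefore be computed along a fixed dense sequence $x^1,x^2,\dots$ in $\mathsf X$, and it is a Borel function of $\mathbf y$.

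Fix bounded continuous functions $\phi_1,\phi_2,\dots$ that separate finite signed measures, and put $\Psi_I(z)=(\int\phi_i\,dz)_{i\in I}$. Call a Borel set $M\subset\mathsf Z$ *$j$-thin* if $\Psi_I(M)$ is Lebesgue null whenever $|I|=j+1$. Countable unions of $j$-thin sets are $j$-thin.

For $z\in\mathsf Z$ and $\varepsilon>0$, define a random belief
$$\zeta\propto z+\frac\varepsilon2\sum_{i\ge1}2^{-i}\tau_i\,\delta_{x^i},$$
where the $\tau_i$ are independent and uniform on $(0,1)$. Note that $\|\zeta-z\|\le\varepsilon$.

**Lemma 4.** (i) For every $z$ and every $\mathbf a\in\mathsf A^n$, the measure $\eta^{\mathbf a}(\cdot|z)$ is carried by an $nk$-thin set.

(ii) Let $M$ be $j$-thin, and let $U=U_{\mathbf a,\mathbf y}$ have rank at least $j+2$. Then almost surely $\zeta U\ne0$ and the normalization of $\zeta U$ lies outside $M$.

*Proof.* (i) For bounded $\phi$, the function $\mathbf y\mapsto\int\phi\,d(zU_{\mathbf a,\mathbf y})$ is a mixture of the functions $\phi(x_n)\prod_tg(y_t|x_t)$. Their BV norms on bounded sets are uniformly bounded, so the mixture is locally BV. Hence $\mathbf y\mapsto\Psi_I(z_n)$ is countably Lipschitz where $z_n$ is defined. For $|I|=nk+1$, (F3) gives a Borel null set $D_I$ with $\Psi_I(z_n)\in D_I$ a.s. Take $M=\bigcap_I\Psi_I^{-1}(D_I)$.

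(ii) Choose $j+2$ indices $i$ for which the measures $\mu_i=U(x^i,\cdot)$ are linearly independent, and condition on the remaining $\tau_i$. Then $\zeta U$ is proportional to $\mu_*+\frac\varepsilon2\sum2^{-i}\tau_i\mu_i\ne0$, where $\mu_*$ is fixed and the sum runs over the chosen indices.

The derivative of $\mu\mapsto\mu/\mu(\mathsf X)$ has a one-dimensional kernel. So, as a function of the chosen $\tau_i$, the normalized measure has a derivative of rank at least $j+1$. For a suitable $I$ with $|I|=j+1$, its composition with $\Psi_I$ has rank $j+1$ at some point. This composition is a rational map, so it is a submersion almost everywhere and pulls null sets back to null sets. ∎

**Theorem 4.** Suppose Assumption 1(a)–(c) holds.

(i) If $z\mapsto\eta^{\mathbf a}(\cdot|z)$ is setwise continuous for some $\mathbf a\in\mathsf A^n$, then $\operatorname{rank}U_{\mathbf a,\mathbf y}\le nk+1$ for almost every $\mathbf y$.

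(ii) Let $\mathsf A_0\subset\mathsf A$ be countable. Suppose that, for every finite sequence $\mathbf a$ in $\mathsf A_0$, the kernel $U_{\mathbf a,\mathbf y}$ is zero or of infinite rank for almost every $\mathbf y$. Then for every $z$ and $\varepsilon>0$ there are a Borel set $M$ and a belief $z'$ with $\|z'-z\|\le\varepsilon$ such that, under every $\mathsf A_0$-valued policy,
$$\Pr\{z_t\in M\text{ for all }t\ge1\mid z_0=z\}=1=\Pr\{z_t\notin M\text{ for all }t\ge1\mid z_0=z'\}.$$

*Proof.* (i) Let $M$ be the union of the thin sets of Lemma 4(i) over a countable dense set of initial beliefs. Then $M$ is $nk$-thin, and setwise continuity gives $\eta^{\mathbf a}(M|z)=1$ for all $z$.

Let $W$ be the set of $\mathbf y$ for which the rank is at least $nk+2$. By Lemma 4(ii) and Fubini's theorem, there is a realization of $\zeta$ such that, for almost every $\mathbf y\in W$, the observation density is positive and $z_n\notin M$. Since $\eta^{\mathbf a}(M|\zeta)=1$, the set $W$ is null.

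(ii) For each finite sequence $\mathbf a$ in $\mathsf A_0$, let $M_{\mathbf a}$ be a thin set carrying $\eta^{\mathbf a}(\cdot|z)$. Let $M$ be the union of these countably many sets. By Lemma 4(ii) and Fubini's theorem, almost surely $\eta^{\mathbf b}(M_{\mathbf a}|\zeta)=0$ for all pairs $\mathbf a,\mathbf b$. Let $z'$ be such a realization of $\zeta$. Under any $\mathsf A_0$-valued policy, the law of $z_n$ is dominated by $\sum_{\mathbf b\in\mathsf A_0^n}\eta^{\mathbf b}(\cdot|z_0)$. The claim follows. ∎

In the situation of (ii), no stationary $\mathsf A_0$-valued policy makes the belief chain irreducible in the sense of [13], because an irreducibility measure could charge neither $M$ nor its complement. For the same reason, no minorization holds on any nonempty open set of beliefs, over any number of steps. This covers every policy with finitely many actions, including those produced by the finite models of [1].

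**Example 2.** Let $g>0$ and $x_{t+1}=f(x_t,a_t)+v_t$ on $\mathbb R^d$. Suppose that $f$ is continuous, each $f(\cdot,a)$ is injective, and the characteristic function of $v_t$ is nonzero on a dense set. Every factor of $U_{\mathbf a,\mathbf y}$ is then injective on finite signed measures, so the rank is infinite. Theorem 4(ii) applies, however smooth and stable the hidden process is.

## VI. Examples Showing Sharpness

### A. Finite $\mathsf X$

**Theorem 5.** Let $\mathsf X=\{0,\dots,N-1\}$, let $\mathsf A$ be finite, and take the channel of Example 1 with $k\ge1$. For Lebesgue almost every choice of the transition matrices $(P_a)$ and of $H$, the following holds for all $n$ and all $\mathbf a\in\mathsf A^n$. The map $z\mapsto\eta^{\mathbf a}(\cdot|z)$ is continuous in total variation if $nk\ge N-1$, and is not setwise continuous if $nk<N-1$.

*Proof.* We may assume that each $P_a$ is positive and invertible, and that any $k+1$ or fewer of the points $H(i)$ are affinely independent. Then every $U_{\mathbf a,\mathbf y}$ has rank $N$, and the negative statement follows from Theorem 4(i).

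Let $nk\ge N-1$. Regard $H_1,\dots,H_k$ as diagonal matrices, and put $M_a=P_ae^{-|H|^2/2}$. Then $z_n$ is proportional to the row vector
$$zM_{a_0}e^{y_1\cdot H}\cdots M_{a_{n-1}}e^{y_n\cdot H}.$$
The map $\mathbf y\mapsto z_n$ is a submersion at a point if this vector and its partial derivatives span $\mathbb R^N$. We show that such a point exists for every $z$.

Take $y_2=\dots=y_n=0$. Put $b=zM_{a_0}e^{y_1\cdot H}$ and $R_j=M_{a_1}\cdots M_{a_j}$. After right multiplication by $R_{n-1}^{-1}$, the vectors in question are
$$b,\qquad bH_l,\qquad bR_jH_lR_j^{-1}\qquad(1\le l\le k,\ 1\le j\le n-1).$$
The vectors $b,bH_l$ span all vectors $(b_i\,f(H(i)))_i$ with $f$ affine. This settles the case $N\le k+1$.

Otherwise, choose a direction $\theta$ and a labeling of the states with $\theta\cdot H(0)>\theta\cdot H(1)>\cdots$. Let $y_1=\tau\theta$ with $\tau\to\infty$. Then $b_{i'}/b_i\to0$ for $i'>i$, and in particular $b/b_0\to e_0$. For $i\le k$, take the affine $f$ equal to one at $H(i)$ and to zero at the other points among $H(0),\dots,H(k)$. Dividing the corresponding vector by $b_i$ gives $e_i$ in the limit. It therefore suffices that
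$$e_0,\dots,e_k\ \text{ and the vectors }\ e_0R_jH_lR_j^{-1}\ \text{ span }\mathbb R^N. \tag{4}$$

Condition (4) does not involve $z$. With inverses replaced by adjugates, it says that some analytic function of the parameters is nonzero. There are only countably many labelings and action sequences, so it is enough to verify (4) at one parameter value.

Choose distinct numbers $r_1,\dots,r_{N-1}\in(0,1)$, and let all $M_a$ equal the matrix $M$ defined by
$$e_0M=e_0+\sum_{i\ge1}(1-r_i)e_i,\qquad e_iM=r_ie_i\quad(i\ge1).$$
Split $\{k+1,\dots,N-1\}$ into sets $I_1,\dots,I_k$ of size at most $n-1$, and put $H_l=1_{I_l}$. Since $e_0M^j=e_0+\sum_{i\ge1}(1-r_i^j)e_i$, we get
$$e_0M^jH_lM^{-j}=\sum_{i\in I_l}(r_i^{-j}-1)\,e_i .$$
The Vandermonde determinant with nodes $1$ and $r_i^{-1}$, $i\in I_l$, shows that these vectors span $\{e_i:i\in I_l\}$. So (4) holds.

It continues to hold when $M$ is perturbed to a positive matrix. It is also unaffected by scaling $M$ or conjugating it by a positive diagonal matrix. By the Perron–Frobenius theorem, these operations bring $M$ to the form $Pe^{-|H|^2/2}$ with $P$ stochastic. Thus (4) holds at an admissible parameter value.

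For each $z$, the analytic map $\mathbf y\mapsto z_n$ is now a submersion outside a closed null set. Up to arbitrarily small mass, a partition of unity splits the law of $\mathbf y$ into finitely many pieces supported near regular points. On each piece, complete $z_n$ by $nk-N+1$ coordinates of $\mathbf y$ to a diffeomorphism that depends smoothly on the initial belief. By change of variables, the image of each piece has a density that varies continuously in $L^1$ with the initial belief. This proves continuity in total variation. ∎

### B. Compact $\mathsf X$ with an Infinite-Dimensional Sensor

The finiteness of $k$ is essential in Theorems 2–4. Let $\mathsf X$ be the circle and let $\mathsf A$ be compact. Let $p$ have any positive density that is jointly continuous in $(x',x,a)$ together with its first three derivatives in $x'$. Let $y_t=H(x_t)+w_t$ in $\mathbb R^{\mathbb N}$, where $w_t$ has independent standard Gaussian coordinates, with law $m$, and
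$$H(x)=\big(j^{-1}\cos jx,\ j^{-1}\sin jx\big)_{j\ge1}\in\ell^2 .$$
For $m$-almost every $y$, the series $W_y(x)=\sum_iy_iH_i(x)$ converges uniformly; it is the Fourier series of a Brownian bridge with its mean removed. Since $|H(x)|$ is constant, the likelihood is proportional to $e^{W_y(x)}$.

The log-densities of the measures $zP_a$ are bounded in $C^3$. Each therefore equals a constant plus $W_\theta$, where $\theta=\theta(z,a)$ satisfies $|\theta_i|\le Ci^{-2}$ and is continuous in $\ell^2$. The posterior is proportional to $e^{W_{y+\theta}(x)}dx$. So $\eta(\cdot|z,a)$ is the image of the law of $y+\theta$ under one fixed map.

By the Cameron–Martin formula, this law is continuous in total variation in $(z,a)$. Its density with respect to $m$ is
$$\int e^{\langle y,\theta\rangle+W_y(x)-|\theta+H(x)|^2/2}\,zP_a(dx)\ \ge\ c\,\exp\Big(\min_xW_y(x)-C\sum_ii^{-2}|y_i|\Big),$$
where $c>0$ and $C$ do not depend on $(z,a)$. The right side is positive almost everywhere. Hence $\eta$ is jointly continuous in total variation, and it dominates one fixed nonzero measure for all $(z,a)$. This holds even when $p$ has infinite rank.

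## VII. Concluding Remarks

Each $k$-dimensional observation can smooth the law of the belief in at most $k$ directions. Strong continuity of a belief-MDP is therefore an algebraic property of the model, which smoothness or mixing of the hidden process does not supply. For models such as those of Example 2, the strong Feller property and minorization both fail, so average cost arguments must rely on other tools, such as the Wasserstein contraction in [6].

Some regularity in $y$, such as Assumption 1(c), is needed for $k$ to have a meaning, since any sensor can be recoded as a scalar one by a Borel isomorphism. Positivity of the likelihood is a genuine limitation of Theorems 1–3. For channels with bounded noise we have only Theorem 4, and only when the likelihood is continuous in the state. A full characterization for such channels remains open.

## References

[1] N. Saldi, S. Yüksel, and T. Linder, "Finite model approximations for partially observed Markov decision processes with discounted cost," arXiv:1710.07009, 2017.

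[2] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes*. Springer, 1996.

[3] N. Saldi, S. Yüksel, and T. Linder, "On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces," *Math. Oper. Res.*, vol. 42, 2017.

[4] E. A. Feinberg, P. O. Kasyanov, and M. Z. Zgurovsky, "Partially observable total-cost Markov decision processes with weakly continuous transition probabilities," *Math. Oper. Res.*, vol. 41, 2016.

[5] A. D. Kara, N. Saldi, and S. Yüksel, "Weak Feller property of non-linear filters," *Systems Control Lett.*, vol. 134, 2019.

[6] Y. E. Demirci, A. D. Kara, and S. Yüksel, "Average cost optimality of partially observed MDPs: Contraction of nonlinear filters and existence of optimal solutions and approximations," *SIAM J. Control Optim.*, vol. 62, 2024.

[7] Y. E. Demirci, A. D. Kara, and S. Yüksel, "Sensitivity to information channel and model perturbations in partially observable stochastic control," arXiv:2508.10658.

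[8] F. Kochman and J. Reeds, "A simple proof of Kaijser's unique ergodicity result for hidden Markov α-chains," *Ann. Appl. Probab.*, vol. 16, 2006.

[9] P. Chigansky and R. van Handel, "A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains," *Ann. Appl. Probab.*, vol. 20, 2010.

[10] G. Sawitzki, "Finite dimensional filter systems in discrete time," *Stochastics*, vol. 5, 1981.

[11] M. Ferrante and W. J. Runggaldier, "On necessary conditions for the existence of finite-dimensional filters in discrete time," *Systems Control Lett.*, vol. 14, 1990.

[12] V. I. Bogachev, *Differentiable Measures and the Malliavin Calculus*. Amer. Math. Soc., 2010.

[13] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

[14] T. S. Ferguson, "Location and scale parameters in exponential families of distributions," *Ann. Math. Statist.*, vol. 33, 1962.

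[15] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[16] H. Yamabe, "On an arcwise connected subgroup of a Lie group," *Osaka Math. J.*, vol. 2, 1950.
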